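# A randomized (2 − Ω(log n / n))-approximation algorithm for interval data minmax regret combinatorial optimization problems, with a nearly matching oracle lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the interval data minmax regret version of an arbitrary polynomially solvable combinatorial optimization problem with $n$ elements. The best general performance ratio known for it is 2, achieved by the midpoint algorithm of Kasperski and Zieliński. Under the same assumptions, we give a randomized algorithm with ratio $2-\varepsilon$, for any $\varepsilon\in(0,1/10]$, whose running time is $2^{9\varepsilon n}$ times a polynomial. This yields the ratio $2-\Omega(\log n/n)$ in polynomial time. A deterministic polynomial algorithm achieves $2-1/(3n+5)$. We also prove that any algorithm which accesses the feasible solutions only through a solver for the classical problem needs $2^{\Omega(\varepsilon n/\sqrt{\log(1/\varepsilon)})}$ calls to achieve the ratio $2-\varepsilon$. For such algorithms, our polynomial time gain over 2 is thus optimal up to a factor of $O(\sqrt{\log n})$.

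*Keywords:* Robust optimization; Maximal regret; Approximation algorithms; Randomized algorithms; Oracle complexity

## 1. Introduction

When the costs in a combinatorial optimization problem are known only to lie in given intervals, a solution can be judged by its *maximal regret*. This is the largest amount by which its cost can exceed the optimum over all realizations of the costs [16]. Minimizing the maximal regret is NP-hard even for spanning trees, shortest paths and assignments [1,2,4].

Kasperski and Zieliński [13] proved that a solution which is optimal for the midpoints of the intervals is a 2-approximation. Their algorithm needs only a solver for the classical problem, so it applies to every polynomially solvable problem. Conde [9] extended it beyond combinatorial feasible sets. Better guarantees for the midpoint solution can be computed on individual instances [8,11]. Exact algorithms and approximation schemes exist for some special problems [3,14].

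To our knowledge, the general ratio of 2 has not been improved, even by a lower order term. The natural relaxation, which allows randomized solutions, has integrality gap exactly 2 [18]. On the negative side, it was recently shown that the spanning tree version has no polynomial time approximation scheme unless P = NP, and that under the Unique Games Conjecture the assignment version is hard to approximate within any constant below $4/3$ [15].

In this paper we improve the theorem of [13] for the whole class of problems that it covers. Let $h$ be the largest number of uncertain elements in which two feasible solutions differ. This is at most the number $n$ of elements. For spanning trees, paths and assignments it is at most twice the number of nodes. We obtain the ratio $2-1/(3h+5)$ in deterministic polynomial time (Theorem 1). Our main result is a randomized algorithm with ratio $2-\varepsilon$, for any $\varepsilon\in(0,1/10]$, running in time $2^{9\varepsilon h}$ times a polynomial (Theorem 2). In polynomial time it gives the ratio $2-\beta\log n/n$, for every constant $\beta$ and all large $n$.

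The polynomial time gain tends to zero as the instance grows. This is unavoidable for algorithms that use the solver as a black box, as ours and that of [13] do. With polynomially many calls, no such algorithm achieves a ratio better than $2-O(\log^{3/2}n/n)$ (Theorem 3). This lower bound needs no complexity assumption. It does not apply to algorithms that exploit the structure of a particular problem.

Both algorithms explore the convex body of those perturbations of the midpoint costs under which the midpoint solution remains nearly optimal. If the midpoint solution is poor, this body has facets that correspond to better solutions. The deterministic algorithm finds such a solution by the determinant-increasing procedure that Awerbuch and Kleinberg [5] used to compute barycentric spanners. The randomized algorithm finds one by sampling points just outside the body, using known random walks [10,17]. The lower bound adapts the idea of hiding a distant point from an oracle, familiar from lower bounds for volumes and diameters [6,7].

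## 2. Problem formulation

We are given a set $E$ of $n$ elements and a nonempty family $\Phi\subseteq 2^E$ of *feasible solutions*. The cost of $e\in E$ lies in an interval $[\underline c_e,\bar c_e]$ with rational endpoints. A *scenario* $S=(c^S_e)_{e\in E}$ is a point of the product $\Gamma$ of these intervals. Put
$$F(X,S)=\sum_{e\in X}c^S_e,\qquad Z(X)=\max_{S\in\Gamma}\Bigl\{F(X,S)-\min_{Y\in\Phi}F(Y,S)\Bigr\}.$$
The problem under study is
$$\text{ROB:}\qquad Z^*=\min_{X\in\Phi}Z(X).$$

As in [13], our only assumption is that a polynomial algorithm $\mathtt{AOpt}(S)$ returns a minimum cost feasible solution for a given $S\in\Gamma$. It may break ties arbitrarily. We write $N\ge n$ for the length of the input, and $\log$ for the binary logarithm.

Let $m_e=(\underline c_e+\bar c_e)/2$ and $d_e=(\bar c_e-\underline c_e)/2$. For arbitrary $X,Y\subseteq E$ define
$$m(X)=\sum_{e\in X}m_e,\qquad \delta(X,Y)=\sum_{e\in X\triangle Y}d_e,$$
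where $\triangle$ is the symmetric difference. The function $\delta$ satisfies the triangle inequality. Our bounds depend on
$$h=\max_{X,Y\in\Phi}\bigl|\{e\in X\triangle Y: d_e>0\}\bigr|\le\min\Bigl\{n,\ 2\max_{X\in\Phi}|X|\Bigr\}.$$
The algorithms do not need to know $h$.

The first proposition restates Propositions 1–3 of [13].

**Proposition 1.** *For every $X\in\Phi$,*
$$Z(X)=\max_{Y\in\Phi}\{m(X)-m(Y)+\delta(X,Y)\},\tag{1}$$
*and one call to* $\mathtt{AOpt}$ *finds a maximizer. Moreover, for all $X,Y\in\Phi$,*
$$Z(Y)-Z(X)+m(X)-m(Y)\le\delta(X,Y)\le Z(X)+m(Y)-m(X).\tag{2}$$

**Proof.** For every $Y$, the difference $F(X,S)-F(Y,S)$ is maximized by the scenario with upper costs on $X$ and lower costs elsewhere. Its value there is $m(X)-m(Y)+\delta(X,Y)$. This proves the first claim and the right inequality in (2). Applying the triangle inequality in (1) gives $Z(Y)\le Z(X)+m(Y)-m(X)+\delta(X,Y)$, which is the left inequality. □

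## 3. (2 − ε)-approximation algorithms for problem ROB

Let $M$ be the solution returned by $\mathtt{AOpt}$ for the midpoint scenario. Let $R=Z(M)$, and let $W$ be a maximizer in (1) for $X=M$. If $R=0$, then $M$ is optimal and our algorithms return it. We therefore assume $R>0$.

Write $g(Y)=m(Y)-m(M)\ge0$ for $Y\in\Phi$. By (1),
$$\delta(M,Y)\le R+g(Y),\quad\text{with equality for }Y=W.\tag{3}$$
Let
$$H=\{e\in M\triangle W:d_e>0\},\qquad q=|H|+1\le h+1.$$

We perturb the cost of each element of $H$ separately, and all other costs through one common parameter. Index the coordinates of $x\in\mathbb R^q$ by $H\cup\{0\}$, with the convention that $x_e=x_0$ for $e\notin H$. For $x\in[-1,1]^q$ define the scenario $S(x)\in\Gamma$ by
$$c_e^{S(x)}=\begin{cases}m_e+d_ex_e,&e\in M,\\ m_e-d_ex_e,&e\notin M.\end{cases}$$
For $Y\in\Phi$, let $v_Y\in\mathbb R^q$ be the vector with $\langle v_Y,x\rangle=\sum_{e\in M\triangle Y}d_ex_e$ for all $x$. Then
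$$F(M,S(x))-F(Y,S(x))=\langle v_Y,x\rangle-g(Y).\tag{4}$$

Fix a rational $\varepsilon\in(0,1)$. Call $Y\in\Phi$ *good* if $Z(Y)\le(2-\varepsilon)Z^*$, and *bad* otherwise. Define
$$\tau=\frac{\varepsilon R}{2-\varepsilon},\qquad a_Y=\frac{v_Y}{\tau+g(Y)},\qquad \|x\|=\max\Bigl\{\|x\|_\infty,\ \max_{Y\in\Phi}|\langle a_Y,x\rangle|\Bigr\}.$$
Let $Q$ be the unit ball of the norm $\|\cdot\|$. By (4), it consists of those $x\in[-1,1]^q$ for which $M$ is within $\tau$ of the optimum under both $S(x)$ and $S(-x)$. Since $\|v_Y\|_1=\delta(M,Y)$ and $\tau\le R$, inequality (3) gives
$$\|a_Y\|_1\le\frac R\tau\le\frac2\varepsilon,\qquad [-\varepsilon/2,\varepsilon/2]^q\subseteq Q\subseteq[-1,1]^q.\tag{5}$$

**Proposition 2.** *There is a procedure* $\mathtt{Test}(x)$ *that decides whether $x\in Q$ with at most two calls to* $\mathtt{AOpt}$. *If $x\notin Q$, it returns a vector $a$ with $|\langle a,x\rangle|>1$. If $\|x\|_\infty>1$, then $a$ is a standard unit vector. Otherwise $a=a_Y$ for a solution $Y$, which the procedure records.*

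**Proof.** The case $\|x\|_\infty>1$ is immediate. Otherwise, by (4), the inequality $\langle a_Y,x\rangle>1$ is equivalent to $F(M,S(x))-F(Y,S(x))>\tau$. If it holds for some $Y$, then it holds for $Y=\mathtt{AOpt}(S(x))$. The same applies to $-x$. □

The next proposition is the key step. When $M$ is bad, there is a point far outside $Q$ that no bad solution can cut off.

**Proposition 3.** *If $M$ is bad, then there is $\xi\in\{-1,1\}^q$ such that*

(i) *$|\langle a_Y,\xi\rangle|\le1$ for every bad $Y\in\Phi$;*

(ii) *$\|\xi\|>\dfrac{2}{3\varepsilon}-1$.*

**Proof.** Let $X^*$ be an optimal solution to ROB. Let $X'$ be the subset of $E$, not necessarily feasible, that agrees with $X^*$ on $H$ and with $M$ outside $H$. Put
$$\mu=g(X^*),\qquad \alpha=\delta(X^*,X'),\qquad \ell(Y)=\delta(X^*,Y).$$
Inequality (2) with $X=X^*$ reads
$$Z(Y)-Z^*+\mu-g(Y)\le\ell(Y)\le Z^*-\mu+g(Y).\tag{6}$$

An element of $M\triangle W$ contributes $d_e$ to $\ell(M)+\ell(W)$. Any other element contributes $2d_e$ if it lies in $M\triangle X^*$, and nothing otherwise. Hence, by (3),
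$$\ell(M)+\ell(W)=\delta(M,W)+2\alpha=R+g(W)+2\alpha.$$
Applying the upper bound in (6) to $W$ and to $M$, we obtain
$$R-Z^*+\mu+2\alpha\le\ell(M)\le Z^*-\mu.\tag{7}$$
Since $M$ is bad, $R>(2-\varepsilon)Z^*$. Together with (7), this gives
$$2\mu\le2Z^*-R<\varepsilon Z^*<\tau.\tag{8}$$

Set $\xi_e=1$ for $e\in M\triangle X'$, which is a subset of $H$. Set all other coordinates, including $\xi_0$, to $-1$. Then
$$\langle v_Y,\xi\rangle=\delta(X',M)-\delta(X',Y).$$
We have $\delta(X',M)=\ell(M)-\alpha$ and $|\delta(X',Y)-\ell(Y)|\le\alpha$. Therefore
$$\ell(M)-2\alpha-\ell(Y)\le\langle v_Y,\xi\rangle\le\ell(M)-\ell(Y).\tag{9}$$
For every $Y\in\Phi$, inequalities (6)–(9) imply
$$\langle v_Y,\xi\rangle\ge(R-Z^*+\mu)-(Z^*-\mu+g(Y))\ge-\tau-g(Y).$$
If $Y$ is bad, then (6) also gives $\ell(Y)\ge(1-\varepsilon)Z^*-g(Y)$. Since $\ell(M)\le Z^*$, it follows that
$$\langle v_Y,\xi\rangle\le\varepsilon Z^*+g(Y)\le\tau+g(Y).$$
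This proves (i).

For (ii), take $Y=X^*$ in (9). By (7) and $Z^*<R/(2-\varepsilon)$,
$$\langle v_{X^*},\xi\rangle\ge R-Z^*>\frac{1-\varepsilon}{\varepsilon}\,\tau.$$
By (8), $\tau+g(X^*)\le3\tau/2$. Thus
$$\|\xi\|\ge\langle a_{X^*},\xi\rangle>\frac{2(1-\varepsilon)}{3\varepsilon}>\frac2{3\varepsilon}-1.\qquad\square$$

So it is enough to collect constraints of $Q$ that enclose it tightly. The first algorithm does this by the method of [5].

**Algorithm AD** (deterministic)

1. Compute $M$, $R$, $W$ and $H$. Record $M$ and set $\varepsilon\leftarrow1/(3q+2)$.
2. Let $A$ be the $q\times q$ identity matrix.
3. Let $b_1,\dots,b_q$ be the columns of $A^{-1}$. Run $\mathtt{Test}(b_i/2)$ for $i=1,\dots,q$. As soon as some test $i$ returns a vector $a$, replace row $i$ of $A$ by $a$ and restart this step.
4. Return a recorded solution with the smallest maximal regret.

**Theorem 1.** *Algorithm* AD *runs in polynomial time, makes $O(q^2\log q)$ calls to* $\mathtt{AOpt}$, *and has performance ratio at most $2-1/(3h+5)$.*

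**Proof.** Replacing row $i$ by $a$ multiplies $|\det A|$ by $|\langle a,b_i\rangle|>2$. By (5) and Hadamard's inequality, $|\det A|\le(2/\varepsilon)^q$. Hence there are at most $q\log(2/\varepsilon)$ replacements. Each execution of step 3 uses at most $q$ tests, and evaluating a recorded solution takes one more call. Every row of $A$ is a unit vector or some $a_Y$, so all numbers have polynomial length.

At termination, $\|b_i\|\le2$ for all $i$. Suppose that all recorded solutions are bad, and take $\xi$ from Proposition 3. By (i), $\|A\xi\|_\infty\le1$. Hence
$$\|\xi\|=\Bigl\|\sum_{i=1}^q(A\xi)_i\,b_i\Bigr\|\le2q.$$
This contradicts (ii), because $2/(3\varepsilon)-1=2q+1/3$. So the returned solution is good. Finally, $3q+2\le3h+5$. □

To reach larger values of $\varepsilon$, we show that the point $\xi$ forces a region of substantial volume, just outside $Q$, in which every violated constraint comes from a good solution.

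**Proposition 4.** *Let $C\supseteq Q$ be a closed convex set containing a point $\xi$ with $B=\|\xi\|>2$. Let*
$$D=\{x\in C:1<\|x\|\le1+1/q\}.$$
*Then*
$$\operatorname{vol}(D)\ge\frac1{3q}\Bigl(1-\frac3{B+1}\Bigr)^q\operatorname{vol}(Q).$$

**Proof.** Put $\theta_1=3/(B+1)<1$. For $x\in Q$ and $\theta\in[0,\theta_1]$, the point $x(\theta)=(1-\theta)x+\theta\xi$ lies in $C$. We have
$$\|x(0)\|\le1,\qquad \|x(\theta_1)\|\ge\theta_1B-(1-\theta_1)=2.$$
The function $\theta\mapsto\|x(\theta)\|$ is Lipschitz with constant $B+1$. Hence, for every $x\in Q$, the set of $\theta$ with $x(\theta)\in D$ has measure at least
$$\frac1{q(B+1)}=\frac{\theta_1}{3q}.$$
For fixed $\theta$, the map $x\mapsto x(\theta)$ multiplies volumes by $(1-\theta)^q$. So the set of $x\in Q$ with $x(\theta)\in D$ has volume at most $\operatorname{vol}(D)/(1-\theta_1)^q$. Fubini's theorem now gives
$$\frac{\theta_1}{3q}\operatorname{vol}(Q)\le\theta_1\,\frac{\operatorname{vol}(D)}{(1-\theta_1)^q}.\qquad\square$$

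From now on let $\varepsilon\le1/10$, and put
$$K=(1+1/q)\,Q,\qquad \rho=\frac{2^{-\lceil9\varepsilon q\rceil}}{9q}.$$

**Proposition 5.** *If $M$ is bad and $x$ is uniformly distributed in $K$, then* $\mathtt{Test}(x)$ *records a good solution with probability at least $\rho$.*

**Proof.** Let
$$C=\{x\in[-1,1]^q:|\langle a_Y,x\rangle|\le1\text{ for all bad }Y\in\Phi\}.$$
This set contains $Q$ and the point $\xi$ of Proposition 3, for which $3/(\|\xi\|+1)<9\varepsilon/2<1/2$. We have $1-\theta\ge4^{-\theta}$ for $\theta\in[0,1/2]$, and $\operatorname{vol}(K)\le3\operatorname{vol}(Q)$. Proposition 4 therefore gives $\operatorname{vol}(D)\ge\rho\operatorname{vol}(K)$, where $D\subseteq K$.

If $x\in D$, then $x\in[-1,1]^q\setminus Q$. So $\mathtt{Test}(x)$ records a solution $Y$ with $|\langle a_Y,x\rangle|>1$. Since $x\in C$, this solution is not bad. □

We use the following result of Lovász and Vempala [17]; polynomial time sampling from convex bodies goes back to [10].

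*Suppose that a convex body in $\mathbb R^q$ is given by a membership oracle, contains the Euclidean ball of radius $r_1$ about the origin, and lies in the ball of radius $r_2$. Then a point whose distribution is within total variation distance $\eta$ of uniform can be generated with a number of oracle calls and arithmetic operations polynomial in $q$, $r_2/r_1$ and $\log(1/\eta)$.*

Proposition 2 supplies a membership oracle for $K$, and by (5) we can take $r_2/r_1=4\sqrt q/\varepsilon$. As usual, the sampler is described over the reals and executed with polynomially many bits. We use only the probability of $D=(C\cap K)\setminus Q$. This is a difference of two convex bodies containing $[-\varepsilon/2,\varepsilon/2]^q$, so polynomially many bits keep the effect of rounding on this probability below $\rho/4$.

**Algorithm AR** (randomized, with parameter $\varepsilon$)

1. Run Algorithm AD and record its output. If $\varepsilon\le1/(3q+2)$, return that output.
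2. Define $Q$, $K$, $\rho$ and $\mathtt{Test}$ for the given $\varepsilon$.
3. Repeat $\lceil2N/\rho\rceil$ times: sample $x$ from $K$ with $\eta=\rho/4$, and run $\mathtt{Test}(x)$.
4. Return a recorded solution with the smallest maximal regret.

This brings us to the main result.

**Theorem 2.** *For every rational $\varepsilon\in(0,1/10]$, given as part of the input, Algorithm* AR *runs in time $2^{9\varepsilon h}N^{O(1)}$. With probability at least $1-2^{-N}$ it returns a solution $X$ with*
$$Z(X)\le(2-\varepsilon)Z^*.$$
*Moreover, for every constant $\beta>0$, the ratio*
$$2-\min\Bigl\{\frac1{10},\ \frac{\beta\log N}{h+1}\Bigr\}$$
*can be achieved with the same probability in polynomial time.*

**Proof.** If the algorithm stops in step 1, its output is good by the proof of Theorem 1. Otherwise $1/\varepsilon<3q+2$ and $\log(1/\rho)=O(q)$, so each repetition in step 3 takes polynomial time. The total time is $2^{9\varepsilon q}N^{O(1)}$, and $q\le h+1$.

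If $M$ is good, then so is the output. If $M$ is bad, then by Proposition 5 each repetition records a good solution with probability at least $\rho/2$, after allowing for sampling and rounding errors. The repetitions are independent, so all of them fail with probability at most $(1-\rho/2)^{2N/\rho}\le2^{-N}$.

For the last claim, compute $q$ first and take $\varepsilon=\min\{1/10,\lceil\beta\log N\rceil/q\}$. Then $2^{9\varepsilon q}=O(N^{9\beta})$. □

The guarantee of Theorem 1 holds on every run of Algorithm AR. Both algorithms call $\mathtt{AOpt}$ only on scenarios from $\Gamma$, so restrictions such as nonnegative arc costs are respected.

## 4. A lower bound for black-box algorithms

A *black-box algorithm* is given $E$ and the intervals, and learns about $\Phi$ only by calling a solver. To make the lower bound stronger, we allow it randomization, unlimited computation, and calls with arbitrary cost vectors in $\mathbb R^E$. It must work with every solver that returns optimal solutions.

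We construct instances with exactly one good solution, which any given call is very unlikely to reveal. Let $\varepsilon\in(0,1/10]$ and $n=5k$ with $k$ even. Put
$$L=\ln\frac1\varepsilon,\qquad t=\frac{\varepsilon k}{200\sqrt L},\qquad \Lambda=1+\ln\frac kt,\qquad r=\bigl\lceil10\sqrt{tk\Lambda}\,\bigr\rceil.$$
We assume $t\ge1/2$, since Theorem 3 below is trivial otherwise. Fix a rational $\gamma$ with $\sqrt{8t/k}\le\gamma\le3\sqrt{t/k}$.

Since $L\ge\ln10$, we have $\Lambda=1+\ln200+\frac12\ln L+L\le4L$ and $\varepsilon\sqrt L\le0.16$. Consequently,
$$10t\le r\le11\sqrt{tk\Lambda}\le k,\qquad \gamma r\le66\,t\sqrt L<\frac{\varepsilon k}2.\tag{10}$$

The set $E$ consists of $2k$ pairs of elements with cost interval $[0,1]$, and of $k$ further elements, called *flags*, with cost interval $[\gamma,\gamma]$. Every solution takes one element from each pair and some set of flags. We write it as a triple $(y,y',J)$, where $y,y'\in\{-1,1\}^k$ and $J\subseteq\{1,\dots,k\}$. Its midpoint cost is $k+\gamma|J|$. The distance $\delta$ between two triples is the Hamming distance between their strings $(y,y')$.

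For a triple, put $z=(y+y')/2\in\{-1,0,1\}^k$. Define
$$\Psi=\bigl\{(y,y',J):\|z\|_1\le4|J|^2/k\bigr\}.$$
Choose $u\in\{-1,1\}^k$ and an $r$-element set $U$ of flags, uniformly and independently. The family of feasible solutions is
$$\Phi_{u,U}=\bigl\{(y,y',J)\in\Psi:|\langle z,u\rangle|\le\gamma|J|\bigr\}\cup\{X_0\},\qquad X_0=(u,u,U).$$

**Proposition 6.** *The only good solution in $\Phi_{u,U}$ is $X_0$.*

**Proof.** For any other feasible solution $Y=(y,y',J)$,
$$m(X_0)-m(Y)+\delta(X_0,Y)=\gamma r-\gamma|J|+k-\langle z,u\rangle\le k+\gamma r.$$
By (1) and (10), $Z(X_0)\le(1+\varepsilon/2)k$. The triple $(-y,-y',J)$ is also feasible. It has the same midpoint cost as $Y$ and lies at distance $2k$ from it. Thus $Z(Y)\ge2k>(2-\varepsilon)Z(X_0)$. □

For $p\in\mathbb R^k$, let $P_s$ be the sum of the $s$ largest values among $|p_1|,\dots,|p_k|$. The next proof uses the standard splitting of a random signed sum into an $\ell_1$ part and an $\ell_2$ part (see [19]). It also uses Hoeffding's inequality [12],
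$$\Pr[\langle b,u\rangle>\sigma]\le\exp\bigl(-\sigma^2/(2\|b\|_2^2)\bigr)\qquad(\sigma\ge0,\ b\ne0).$$

**Proposition 7.** *Fix $p\in\mathbb R^k$ and $V,\nu\ge0$ such that $P_s\le V+\nu\sqrt{sk}$ for $s=1,\dots,k$. Then*
$$\Pr[\langle p,u\rangle>V+\nu r/4]\le\exp(-t).$$

**Proof.** By symmetry, assume $p_1\ge\dots\ge p_k\ge0$. Put $V'=V+\nu\sqrt{tk}$, so that $V'\le V+\nu r/4$. If $P_k\le V'$, there is nothing to prove.

Otherwise $\nu>0$, and there is $\lambda>0$ with $\sum_i\max\{p_i-\lambda,0\}=V'$. Let $b_i=\min\{p_i,\lambda\}$, and let $s_0\ge1$ be the number of indices with $p_i>\lambda$. For $s\ge s_0$,
$$0\le s\,b_s\le\sum_{i\le s}b_i=P_s-V'\le\nu\sqrt k\,\bigl(\sqrt s-\sqrt t\,\bigr).$$
Hence $s_0\ge t$, and $b_s^2\le\nu^2k/s$ for all $s\ge s_0$. As $b_1=\dots=b_{s_0}$, we get
$$\|b\|_2^2\le\nu^2k\Bigl(1+\sum_{s=s_0+1}^k\frac1s\Bigr)\le\nu^2k\Lambda.$$
By Hoeffding's inequality, with probability at least $1-\exp(-t)$,
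$$\langle p,u\rangle\le V'+\langle b,u\rangle\le V+\nu\sqrt{tk}+\nu\sqrt{2tk\Lambda}\le V+\nu r/4.\qquad\square$$

For each cost vector $c\in\mathbb R^E$, fix a minimum cost member $Y(c)$ of $\Psi$. This choice does not depend on $u$ or $U$.

**Proposition 8.** *For every fixed $c$, with probability at least $1-4\exp(-t)$ the solution $Y(c)$ is a minimum cost member of $\Phi_{u,U}$.*

**Proof.** Let $Y(c)=(y,y',J)$. If $z=0$, this solution is always feasible. Otherwise $\|z\|_2^2=\|z\|_1\le4|J|^2/k$, and so
$$\Pr[Y(c)\notin\Phi_{u,U}]\le2\exp(-\gamma^2k/8)\le2\exp(-t).$$
Since $\Phi_{u,U}\subseteq\Psi\cup\{X_0\}$, it remains to show that $X_0$ is cheaper than $Y(c)$ with probability at most $2\exp(-t)$.

The cost of an arbitrary triple under $c$ has the form
$$c_0-\langle w,y\rangle-\langle w',y'\rangle+\sum_{j\in J}\varphi_j.$$
Number the flags so that $\varphi_1\le\dots\le\varphi_k$, and put
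$$p=w+w',\qquad \varphi^-=\sum_{j=1}^k\min\{\varphi_j,0\},\qquad \nu=\max\{\varphi_{k/2},0\}.$$
Define $V$ by writing the cost of $Y(c)$ as $c_0+\varphi^--V$.

For $s\in\{0,\dots,k\}$, build a triple as follows, with $\operatorname{sign}0=1$.

- On the $s$ coordinates with the largest $|p_i|$, set $y_i=y_i'=\operatorname{sign}p_i$.
- On the other coordinates, set $y_i=-y_i'=\operatorname{sign}(w_i-w_i')$.
- Let $J$ consist of all flags of negative cost together with the first $\lceil\sqrt{sk}/2\rceil$ flags.

This triple belongs to $\Psi$. Since $\lceil\sqrt{sk}/2\rceil\le\min\{k/2,\sqrt{sk}\}$, its cost is at most $c_0-P_s+\varphi^-+\nu\sqrt{sk}$. The minimality of $Y(c)$ gives $P_s\le V+\nu\sqrt{sk}$, and the case $s=0$ gives $V\ge0$. By Proposition 7,
$$\langle p,u\rangle\le V+\nu r/4$$
except with probability $\exp(-t)$.

Hoeffding's inequality for sampling without replacement [12] shows that $U$ contains at least $r/4$ flags $j>k/2$, except with probability $\exp(-r/8)\le\exp(-t)$. When both events hold, the cost of $X_0$ is at least
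$$c_0-\langle p,u\rangle+\varphi^-+\nu r/4\ge c_0+\varphi^--V,$$
which is the cost of $Y(c)$. □

**Theorem 3.** *Let $\varepsilon\in(0,1/10]$ and let $n$ be a positive multiple of $10$. Suppose that a black-box algorithm makes at most $T$ calls and, on every instance of* ROB *with $n$ elements, returns a $(2-\varepsilon)$-approximate solution with probability at least $1/2$. Then*
$$T\ge\frac18\exp\Bigl(\frac{\varepsilon n}{1000\sqrt{\ln(1/\varepsilon)}}\Bigr)-\frac14.$$

**Proof.** The exponent equals $t$. Equip $\Phi_{u,U}$ with a solver that returns $Y(c)$ whenever it is an optimal feasible solution.

Fix the random bits of the algorithm, and consider the run in which every call $c$ is answered by $Y(c)$. The calls and the output of this run do not depend on $(u,U)$. By Proposition 8, the actual run on $\Phi_{u,U}$ differs from it with probability at most $4T\exp(-t)$. Its fixed output equals $X_0$ with probability at most $2^{-k}\le\exp(-t)$.

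By Proposition 6, the algorithm succeeds only if it returns $X_0$. Averaging over its random bits gives $1/2\le(4T+1)\exp(-t)$, which is the claimed bound. □

If $T$ is polynomial in $n$, Theorem 3 forces $\varepsilon=O(\log^{3/2}n/n)$. Together with Theorem 2, this shows that the best ratio attainable by black-box algorithms with polynomially many calls is $2-\varepsilon_n$, where
$$\Omega\Bigl(\frac{\log n}{n}\Bigr)\le\varepsilon_n\le O\Bigl(\frac{\log^{3/2}n}{n}\Bigr).$$
We leave open the remaining factor of $\sqrt{\log n}$, and whether Theorem 2 can be derandomized.
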